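\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Recovering Robustness to Switching Undirected Graphs in $H_2$ and $H_\infty$ Consensus: Exact Limits of Linear Complementary Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much robustness to a switching network can be added to a consensus protocol without changing its nominal behavior. The agents and their protocols are identical continuous-time linear systems, coupled only through neighbors. The graph is weighted, undirected and always connected, with nonzero Laplacian eigenvalues in a known interval $[\alpha,\beta]$. Given a protocol that is stable on every such fixed graph, we construct a residual-driven protocol with exactly the same transfer function on every fixed graph, and hence the same $H_2$ performance there, which achieves consensus under arbitrarily fast switching for any number of agents. We find the infimal $H_\infty$ level that can be recovered in this way. With absolute outputs it is the worst fixed-graph level. With relative outputs it is given by a necessary and sufficient family of matrix inequalities. For orthogonal process and sensor disturbances, the loss is at most the factor $(\alpha+\beta)/(2\sqrt{\alpha\beta})$, and this factor is attained. We also prove that the relative-output design problem, with an $H_2$ bound on fixed graphs and an $H_\infty$ bound on switching graphs, is equivalent to a single-agent problem with one extra sensor disturbance. No bound is imposed on the order or the bandwidth of the protocols.
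\end{abstract}

\begin{IEEEkeywords}
Robust control, consensus, distributed control, switching graphs, realization, $H_\infty$ control, $H_2$ control.
\end{IEEEkeywords}

\section{Introduction}

A controller is usually tuned for a nominal model and then expected to tolerate departures from it. In a multi-agent system, the communication graph is part of that model. On a fixed undirected graph, the network splits into independent modes, one for each Laplacian eigenvalue. When the graph changes, this decomposition is lost, and a protocol that performs well on every fixed graph may even become unstable.

The modal decomposition underlies the $H_2$ and $H_\infty$ designs in \cite{ldc,jtc,mv} and the robust synchronization results in \cite{ttm}. Switching graphs were treated in \cite{sk,ehw} through sufficient Lyapunov or multiplier conditions, which restrict the protocol from the outset. Recent examples of distributed algorithms destabilized by a varying graph can be found in \cite{svl,dv}.

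Li, Jiao and Chen \cite{ljc}, building on the single-agent architectures of \cite{zr,czt}, proposed to separate performance from robustness. They first design an $H_2$ consensus protocol, and then add a loop, driven by a residual, to meet an $H_\infty$ bound. Their aim is robustness that leaves the nominal performance intact. Their conditions are sufficient ones for a fixed graph, and their second loop passes noise and so changes the $H_2$ cost. They attribute the remaining conservatism to the distributed nature of the problem. This raises the question of what the network really costs in a complementary design, and whether the answer differs between the relative-output and absolute-output structures of \cite{ljc}.

The closest results come from gain scheduling. A family of stabilizing controllers can be realized so that switching among them preserves stability \cite{hm,bcmv}, and given controllers can be interpolated with stability or performance guarantees \cite{sr,bs}. In these constructions the controller reads the scheduling parameter and may depend on it nonlinearly. In a network the parameter is the Laplacian matrix. No agent knows it, and an exchange with neighbors only multiplies a signal by it once. The realization theory of \cite{ptm} does keep the parameter dependence affine, but it preserves the behavior under all parameter variations, which is the behavior we need to change.

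In this paper, we answer the question for linear protocols in continuous time. The graph is undirected and may switch arbitrarily, with its eigenvalues $\lambda_2,\dots,\lambda_N$ in $[\alpha,\beta]$, $\alpha>0$. The first design step may produce any protocol that is stable on all fixed graphs in this class. The second step must leave its transfer function unchanged on every fixed graph. The results are as follows.
\begin{itemize}
\item[i)] With absolute outputs, every $H_\infty$ level above the worst fixed-graph level can be recovered (Theorem \ref{th:abs}).
\item[ii)] With relative outputs, consensus can always be recovered, and the recoverable levels are characterized exactly (Theorem \ref{th:rel}). There is no loss if the sensors are free of disturbances. Otherwise switching can convert fast sensor errors into slow ones, and a loss can be unavoidable.
\item[iii)] A relative-output protocol with prescribed $H_2$ level on fixed graphs and $H_\infty$ level on switching graphs exists if and only if a single agent can meet the same levels against an extra sensor disturbance of weight $(\beta-\alpha)/(2\sqrt{\alpha\beta})$ (Theorem \ref{th:mixed}).
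\end{itemize}
The protocols do not depend on the number of agents, and they need no knowledge of the switching times. Their order and bandwidth may be large.

Section \ref{s:pre} collects the preliminaries, and Section \ref{s:form} formulates the problem. Section \ref{s:real} proves a realization theorem, which is used in Section \ref{s:main} to establish the main results. Examples are given in Section \ref{s:ex}, and Section \ref{s:con} concludes the paper.

\section{Mathematical Preliminaries}\label{s:pre}

\subsection{Notations}
Constant matrices are real, $|\cdot|$ is the Euclidean norm, and $RH_\infty$ is the set of stable proper real rational matrices. A \emph{pencil} is a matrix function $M(\lambda)=M_0+\lambda M_1$. For a square matrix $\Delta$, we write $M(\Delta)=I\otimes M_0+\Delta\otimes M_1$. Numbers $0<\alpha<\beta$ are fixed throughout, and
\[
\|Q\|_{\fr}=\max_{\lambda\in[\alpha,\beta]}\|Q(\cdot,\lambda)\|_\infty
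\]
is the \emph{frozen norm} of a matrix function $Q(s,\lambda)$.

\subsection{Graphs and Affine Systems}
Consider an undirected graph with $N\ge2$ nodes, weights $a_{ij}=a_{ji}\ge0$, and Laplacian $\mathcal L$ with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. It is \emph{admissible} if $\lambda_2,\dots,\lambda_N\in[\alpha,\beta]$. For example, the complete graph with $\mathcal L=\lambda(I-\mathbf 1\mathbf 1^T/N)$ is admissible for each $\lambda\in[\alpha,\beta]$. A \emph{switching graph} is a piecewise constant function of time whose values are admissible graphs on the same nodes. No dwell time is required. If the columns of $U$ form an orthonormal basis of $\mathbf 1^\perp$, then $\Delta(t)=U^T\mathcal L(t)U$ is symmetric with spectrum in $[\alpha,\beta]$.

An \emph{affine system} $\mathbf Q$ is given by four pencils:
\begin{equation}\label{aff}
\dot\xi=\mathsf A(\Delta(t))\xi+\mathsf B(\Delta(t))f,\qquad
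q=\mathsf C(\Delta(t))\xi+\mathsf D(\Delta(t))f .
\end{equation}
Here $\Delta(\cdot)$ ranges over all piecewise constant symmetric matrices, of any size, with spectrum in $[\alpha,\beta]$. We use the following terms.
\begin{itemize}
\item The transfer function is $Q(s,\lambda)=\mathsf D(\lambda)+\mathsf C(\lambda)(sI-\mathsf A(\lambda))^{-1}\mathsf B(\lambda)$. Two systems are \emph{equivalent} if their transfer functions coincide for all $\lambda$.
\item The system has \emph{local input} if $\mathsf B$ and $\mathsf D$ are constant.
\item It is \emph{frozen stable} if $\mathsf A(\lambda)$ is Hurwitz on $[\alpha,\beta]$.
\item It is \emph{switching stable} if it is exponentially stable with constants independent of $\Delta(\cdot)$ and its size. Then $\|\mathbf Q\|_{\sw}$ denotes the supremum of its $L_2$ gains, and $\|Q\|_{\fr}\le\|\mathbf Q\|_{\sw}$.
\end{itemize}
Diagonalizing $\Delta(t)$ at each instant gives two facts. A static pencil $M$ has switching gain $\|M\|_{\fr}$. Also, a quadratic dissipation inequality that holds on $[\alpha,\beta]$ with a constant storage matrix $P$ holds for \eqref{aff} with storage matrix $I\otimes P$.

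A \emph{feedforward system} is built by series and parallel connections from static pencils and stable blocks independent of $\lambda$, so that on every path any two pencils are separated by a strictly proper block. Such a system is affine. Its state matrix is block triangular with constant Hurwitz diagonal blocks, so it is switching stable. It has local input if on every path a strictly proper block precedes the first pencil.

\subsection{Results on Dissipation Inequalities}
We first recall three standard results.

\begin{lemma}[\cite{zd,wil}]\label{l:brl}
The matrix $A$ is Hurwitz and $\|C(sI-A)^{-1}B\|_\infty<\gamma$ if and only if there is $P>0$ such that
\[
2\xi^TP(A\xi+B\omega)+|C\xi|^2<\gamma^2|\omega|^2\quad\text{for all }(\xi,\omega)\ne0 .
\]
We call $P$ a \emph{certificate of level} $\gamma$. In this case the available storage, that is, the supremum of $\int_0^T(|C\xi|^2-\gamma^2|\omega|^2)dt$ over $T$ and $\omega$, equals $\xi(0)^T\Pi\xi(0)$ for some $\Pi\ge0$. Every certificate dominates $\Pi$, and $\Pi$ is a limit of certificates.
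\end{lemma}

\begin{lemma}[\cite{ga}]\label{l:proj}
For symmetric $\Psi$, the inequality $\Psi+V_1^T\Xi V_2+V_2^T\Xi^TV_1<0$ has a solution $\Xi$ if and only if $\Psi$ is negative definite on $\ker V_1$ and on $\ker V_2$.
\end{lemma}

\begin{lemma}[\cite{wil}]\label{l:req}
Let $\dot x=Ax+Bu$ be controllable, and let $\sigma(x,u)$ be a quadratic form with $\int_0^T\sigma\,dt\ge0$ on every trajectory starting at $0$. Then the infimum of this integral over trajectories from $0$ to $x$ equals $x^TZ_0x$ for some $Z_0\ge0$, and $2x^TZ_0(Ax+Bu)\le\sigma(x,u)$ for all $(x,u)$.
\end{lemma}

We will also use the following selection principle. If a strict linear matrix inequality depends continuously on $\lambda\in[\alpha,\beta]$ and is feasible for each $\lambda$, then it has a continuous solution. Indeed, a solution at one point remains a solution nearby, and local solutions can be combined by a partition of unity.

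The next lemma concerns the following inequality in $Z$:
\begin{equation}\label{genf}
2x^TZ(Ax+B\omega)+|Cx|^2<\gamma^2|\omega|^2
\quad\text{for all }(x,\omega)\ne0\text{ with }C'x+D'\omega=0 .
\end{equation}
For $0<\eps<\gamma$, an \emph{$\eps$-silent trajectory} is a solution of
\[
\dot x=Ax+B\omega+\eps d_1,\qquad 0=C'x+D'\omega+\eps d_2,\qquad x(0)=0
\]
on a bounded interval. With $d=(d_1,d_2)$, its \emph{cost} is the integral of
\begin{equation}\label{cost}
\sigma_\eps=(\gamma-\eps)^2(|\omega|^2+|d|^2)-|Cx|^2-\eps^2|x|^2 .
\end{equation}

\begin{lemma}\label{l:dom}
Let $\mathcal Z$ be a nonempty set of positive semidefinite matrices. Then \eqref{genf} has a solution $Z$ with $Z>Z'$ for all $Z'\in\mathcal Z$ under either of the following conditions:
\begin{itemize}
\item[i)] For some $\eps$, every $\eps$-silent trajectory with endpoint $x$ costs at least $x^TZ'x$, for all $Z'\in\mathcal Z$.
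\item[ii)] $\mathcal Z$ is compact and consists of solutions of \eqref{genf}.
\end{itemize}
\end{lemma}

\begin{proof}
Assume i). Eliminating $d_2$ leaves a controllable system with free input $(\omega,d_1)$. Lemma \ref{l:req} gives $Z_0$ with $Z_0\ge Z'$ for all $Z'\in\mathcal Z$ and $2x^TZ_0\dot x\le\sigma_\eps$. Setting $d=0$ shows that $Z_0$ solves \eqref{genf}. So does $Z=Z_0+\delta I$ for small $\delta>0$.

Assume ii). For small $\eps$, the inequality $2x^TZ'\dot x\le\sigma_\eps$ holds for all $Z'\in\mathcal Z$ and all $(x,\omega,d)$ satisfying the constraint. Otherwise a limit of violating unit vectors, as $\eps\to0$, would contradict \eqref{genf}. Integration gives i).
\end{proof}

The last lemma provides a multiplier that does not depend on $\lambda$. Its proof uses the decomposition of dual variables familiar from \cite{ran,eoh}.

\begin{lemma}\label{l:mult}
Let $\Theta(\chi,w)$ be a quadratic form with $\Theta(0,w)<0$ for $w\ne0$, and let $R_1,R_2$ be linear maps. Suppose that, for all $p\in[0,1]$, $\chi\ne0$ and $w_1,w_2$,
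\[
pR_1(\chi,w_1)+(1-p)R_2(\chi,w_2)=0\ \Longrightarrow\
p\Theta(\chi,w_1)+(1-p)\Theta(\chi,w_2)<0 .
\]
Then there is a matrix $\Lambda$ such that $\Theta(\chi,w)+2\chi^T\Lambda R_k(\chi,w)$ is negative definite for $k=1,2$. The variable $w$ may be absent.
\end{lemma}

\begin{proof}
Identify $\Theta$ and $R_k$ with their matrices. If no $\Lambda$ exists, separation gives $\Sigma_1,\Sigma_2\ge0$, not both zero, such that
\[
\sum_k\mathrm{tr}(\Theta\Sigma_k)\ge0,\qquad
\sum_kR_k\Sigma_k\begin{bmatrix}I\\0\end{bmatrix}=0 .
\]
By a Schur complement, we can write
\[
\Sigma_k=\begin{bmatrix}I\\J_k\end{bmatrix}S_k\begin{bmatrix}I\\J_k\end{bmatrix}^T+\begin{bmatrix}0&0\\0&\Omega_k\end{bmatrix},\qquad S_k,\Omega_k\ge0 .
\]
Two positive semidefinite matrices are simultaneously diagonalizable by congruence. Hence $S_1=\sum_jp_j\chi_j\chi_j^T$ and $S_2=\sum_j(1-p_j)\chi_j\chi_j^T$, with linearly independent $\chi_j$ and $p_j\in[0,1]$. The equality above becomes
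\[
\sum_j\big[p_jR_1(\chi_j,J_1\chi_j)+(1-p_j)R_2(\chi_j,J_2\chi_j)\big]\chi_j^T=0 ,
\]
so every bracket vanishes. By hypothesis, each $\chi_j$ and each nonzero $\Omega_k$ contributes a negative amount to $\sum_k\mathrm{tr}(\Theta\Sigma_k)$. At least one such contribution is present, which is a contradiction.
\end{proof}

\section{Formulation of the Robustness Recovery Problem}\label{s:form}

We use the agent model of \cite{ljc}:
\begin{equation}\label{agent}
\begin{aligned}
\dot x_i&=Ax_i+B_0w_{0i}+B_1w_i+B_2u_i,\\
y_i&=C_2x_i+D_0w_{0i}+D_1w_i,\qquad z_i=\frac1N\sum_{j=1}^NC_1(x_i-x_j).
\end{aligned}
\end{equation}
Here $w_{0i}$ is white noise and $w_i$ is a disturbance. Throughout, $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. A \emph{protocol} is a system, of any finite order, of the form
\begin{equation}\label{prot}
\begin{bmatrix}\dot v_i\\u_i\end{bmatrix}
=\begin{bmatrix}A_{c0}&B_{c0}\\C_{c0}&D_{c0}\end{bmatrix}\begin{bmatrix}v_i\\y_i\end{bmatrix}
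+\begin{bmatrix}A_{c1}&B_{c1}\\C_{c1}&D_{c1}\end{bmatrix}\sum_{j=1}^Na_{ij}(t)\begin{bmatrix}v_i-v_j\\y_i-y_j\end{bmatrix}.
\end{equation}
In general it uses absolute outputs. It is a \emph{relative-output protocol} if $B_{c0}=0$ and $D_{c0}=0$. Both control structures of \cite{ljc} are of the form \eqref{prot}.

A protocol is an affine system with pencils $A_c(\lambda)=A_{c0}+\lambda A_{c1}$, and so on. We denote it and its transfer function by $K$. On a fixed graph, equivalent protocols started at zero produce identical inputs $u_i$, whatever the initial states of the agents, the noise and the disturbance.

A protocol \emph{achieves robust consensus with level $\gamma$} if the following hold, with constants independent of $N$ and of the switching graph:
\begin{itemize}
\item[i)] For $w_0=0$ and $w=0$, the dynamics of the disagreement $((U^T\otimes I)x,(U^T\otimes I)v)$ are exponentially stable.
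\item[ii)] For $w_0=0$ and zero initial states, $\|z\|_{L_2}\le\gamma_0\|w\|_{L_2}$ for some $\gamma_0<\gamma$.
\end{itemize}

\begin{itemize}
\item[]{\bf Main Problem:} Given a protocol $K$ and $\gamma>0$, decide whether some equivalent protocol achieves robust consensus with level $\gamma$, and construct one if so.
\end{itemize}

We write $\gamma_{\rm abs}(K)$ for the infimum of such $\gamma$. For a relative-output protocol $K$, we write $\gamma_{\rm rel}(K)$ for the infimum when the equivalent protocol must also use relative outputs.

The solution involves a single agent with an extra sensor disturbance $w'$ of weight $\vartheta\ge0$:
\begin{equation}\label{infl}
\dot x=Ax+B_1w+B_2u,\qquad y=C_2x+D_1(w+\vartheta w'),\qquad z=C_1x .
\end{equation}
Close this loop with $K(\cdot,\lambda)$. The state is $\xi=(x,v)$, and the state matrix is
\[
\mathcal A(\lambda)=\begin{bmatrix}A+B_2D_c(\lambda)C_2&B_2C_c(\lambda)\\B_c(\lambda)C_2&A_c(\lambda)\end{bmatrix}.
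\]
Let $T_\lambda^\vartheta$ denote this closed-loop system from $\omega=(w,w')$ to $z$. For a matrix $P$ acting on $\xi$, let $P^{11}$ be the block belonging to $x$.

We call $K$ \emph{nominally stable} if $\mathcal A(\lambda)$ is Hurwitz on $[\alpha,\beta]$. This means that the disagreement dynamics are stable on every fixed admissible graph. The worst $H_\infty$ norm over these graphs is then
\[
\gamma_{\rm fix}(K)=\max_{\lambda\in[\alpha,\beta]}\|T_\lambda^0\|_\infty ,
\]
which is a lower bound for $\gamma_{\rm abs}(K)$ and $\gamma_{\rm rel}(K)$. The network average is governed by $\mathcal A(0)$ for every switching graph. A new protocol \emph{adds no unstable average mode} if every eigenvalue of its matrix $\mathcal A(0)$ in the closed right half-plane is also an eigenvalue of the original $\mathcal A(0)$, multiplicities aside.

For the agent \eqref{infl}, inequality \eqref{genf} reads
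\begin{equation}\label{filt}
\begin{gathered}
2x^TZ(Ax+B_1w)+|C_1x|^2<\gamma^2(|w|^2+|w'|^2)\\
\text{for all }(x,w,w')\ne0\text{ with }C_2x+D_1(w+\vartheta w')=0 .
\end{gathered}
\end{equation}
If $P$ is a certificate of level $\gamma$ for $T_\lambda^\vartheta$, then $P^{11}$ solves \eqref{filt}, as is seen by taking $v=0$ and $y=0$. Rescaling $w'$ shows that certificates, and solutions of \eqref{filt}, remain valid when $\vartheta$ is decreased.

The relevant weights are
\begin{equation}\label{theta}
\theta(\lambda)=\frac{\sqrt{(\lambda-\alpha)(\beta-\lambda)}}{\lambda},\qquad
\bar\theta=\max_{[\alpha,\beta]}\theta=\theta(\lambda_*)=\frac{\beta-\alpha}{2\sqrt{\alpha\beta}},\qquad
\lambda_*=\frac{2\alpha\beta}{\alpha+\beta}.
\end{equation}
They arise as follows. For $p\in[0,1]$ and vectors $w_\alpha,w_\beta$, put
\begin{equation}\label{mix0}
\lambda=p\alpha+(1-p)\beta,\qquad w=pw_\alpha+(1-p)w_\beta,\qquad w'=\sqrt{p(1-p)}\,(w_\beta-w_\alpha).
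\end{equation}
A direct calculation gives
\begin{equation}\label{mix}
p|w_\alpha|^2+(1-p)|w_\beta|^2=|w|^2+|w'|^2,\qquad
p\alpha w_\alpha+(1-p)\beta w_\beta=\lambda\big(w+\theta(\lambda)w'\big).
\end{equation}

\section{Realizations with Small Switching Gain}\label{s:real}

In this section, we show that a small frozen norm can be turned into a small switching gain by changing the realization. This will allow us to correct an approximate design exactly.

Let $\mathcal P$ be the set of polynomials $W=\sum_{j=0}^d\lambda^jW_j(s)$ with $W_j\in RH_\infty$. The following lemma is a factorization of the kind obtained by Blecher and Paulsen \cite{bp} through operator algebras; see \cite{ss} for related similarity results. We give a direct proof.

\begin{lemma}\label{l:fact}
If $W\in\mathcal P$ and $\|W\|_{\fr}<\delta$, then $W=M_1\cdots M_k$, where each $M_i$ is a pencil or an element of $RH_\infty$, and $\prod_i\|M_i\|_{\fr}<\delta$.
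\end{lemma}

\begin{proof}
Let $\nu(W)$ be the infimum of $\prod_i\|M_i\|_{\fr}$ over all such factorizations. It is homogeneous and submultiplicative. It is also subadditive. To see this, write $W=c\prod M_i$ and $W'=c'\prod M_i'$ with $c,c'\ge0$ and contractive factors, and insert identities so that the types of the factors match. Then
\[
W+W'=\begin{bmatrix}\sqrt c\,I&\sqrt{c'}I\end{bmatrix}\Big(\prod_i\mathrm{diag}(M_i,M_i')\Big)\begin{bmatrix}\sqrt c\,I\\\sqrt{c'}I\end{bmatrix}.
\]
In particular, $\nu$ is finite on $\mathcal P$. We must show that $\nu(W)\le\|W\|_{\fr}$.

First let the $W_j$ be constant, with $d\ge1$ and $\|W\|_{\fr}<1$. Introduce variables $\phi_0=f$ and $\phi=(\phi_1,\dots,\phi_d)$, and put
\[
q=\sum_{j=0}^dW_j\phi_j,\qquad r=(\lambda\phi_{j-1}-\phi_j)_{j=1}^d .
\]
For each $\lambda\in[\alpha,\beta]$, the form $|q|^2-|f|^2$ is negative definite on $\{r=0\}$. Apply Lemma \ref{l:mult} with $\chi=(f,\phi)$, taking for $R_1,R_2$ the maps $r$ at $\alpha,\beta$. We obtain $\Lambda_1,\Lambda_2$ such that $|q|^2-|f|^2+2(f^T\Lambda_1+\phi^T\Lambda_2)r$ is negative definite at both endpoints, and hence on $[\alpha,\beta]$. After a small perturbation, the square matrix $\Lambda_2$ is invertible.

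Use the variables $f$ and $g=\phi+\Lambda_2^{-T}\Lambda_1^Tf$, and put $g^+=g+h\Lambda_2r$. For some $c>0$ and small $h>0$,
\begin{equation}\label{step}
|g^+|^2+h|q|^2\le(1-ch)|g|^2+h|f|^2\quad\text{on }[\alpha,\beta].
\end{equation}
Thus $(g,\sqrt h f)\mapsto(g^+,\sqrt h q)$ is a contractive pencil. Apply it $k$ times, starting at $g=0$ and using the same $f$ each time. Let $W^{(k)}(\lambda)f$ be the mean of the $k$ values of $q$. Making $k$ copies of $\sqrt hf$ has norm $\sqrt{kh}$, and forming the mean from the $k$ values of $\sqrt hq$ has norm $1/\sqrt{kh}$. Therefore $\nu(W^{(k)})\le1$.

The choice $\phi_j=\lambda^jf$ gives a fixed point $g=g_*(\lambda)f$ of the iteration, where $g_*$ is a polynomial, and there $q=W(\lambda)f$. Let $\Gamma(\lambda)$ be the pencil $g\mapsto g^+$ for $f=0$. By \eqref{step}, $\|\Gamma\|_{\fr}<1$. Since
\[
W-W^{(k)}=\frac1k\begin{bmatrix}W_1&\cdots&W_d\end{bmatrix}\sum_{i=0}^{k-1}\Gamma^ig_*,
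\]
we have $\nu(W-W^{(k)})=O(1/k)$. Hence $\nu(W)\le1$, which proves the claim for constant coefficients.

Now let $W\in\mathcal P$ and $\eps>0$. Take a fine partition of unity on $[\alpha,\beta]$, with members concentrated near points $t_1,\dots,t_m\in[\alpha,\beta]$, and approximate their square roots by polynomials $\pi_i$. We can arrange that, on $[\alpha,\beta]$, $\sum_i\pi_i^2\le1+\eps$ and the polynomials $e_j=\lambda^j-\sum_i\pi_i^2t_i^j$, $0\le j\le d$, are bounded by $\eps$. Then
\[
W=\begin{bmatrix}\pi_1I&\cdots&\pi_mI\end{bmatrix}\mathrm{diag}\big(W(s,t_i)\big)\begin{bmatrix}\pi_1I&\cdots&\pi_mI\end{bmatrix}^T+\sum_je_jW_j .
\]
The constant case gives $\nu(W)\le(1+\eps)\|W\|_{\fr}+\eps\sum_j\|W_j\|_\infty$. Let $\eps\to0$.
\end{proof}

\begin{theorem}\label{th:real}
Let \eqref{aff} be frozen stable, with $\|(s+1)^{-1}Q\|_{\fr}<\delta$. Then there is an equivalent, switching stable affine system $\mathbf Q'$ with $\|(s+1)^{-1}\mathbf Q'\|_{\sw}<\delta$, where the filter acts on the output. It has local input if \eqref{aff} does. At $\lambda=0$, every eigenvalue of its state matrix in the closed right half-plane is an eigenvalue of $\mathsf A(0)$.
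\end{theorem}

\begin{proof}
For $\iota=0,1$, let $\mathcal P_\iota$ consist of those $W\in\mathcal P$ with $W_j(s)=O(s^{\iota-j})$ as $s\to\infty$. The set $\mathcal P_0$ is closed under sums and products.

\emph{Step 1: polynomials.} Let $W\in\mathcal P_1$ with $\|(s+1)^{-1}W\|_{\fr}<\delta'$. We construct a feedforward realization $\mathbf W$ with $\|(s+1)^{-1}\mathbf W\|_{\sw}<\delta'$, which has local input if $W\in\mathcal P_0$.

For $j\ge1$, realize $\lambda^jW_j$ by the block $(s+1)^{j-1}W_j$, followed by $j$ multiplications by $\lambda$ separated by blocks $(s+1)^{-1}$. Summing gives some feedforward realization $\mathbf W^\circ$ of $W$, with local input if $W\in\mathcal P_0$. Next, factor $(s+1)^{-1}W=M_1\cdots M_k$ by Lemma \ref{l:fact}. With $\ell=\rho/(s+\rho)$, define
\[
\mathbf W=[(s+1)\ell]\,M_1\,\ell\,M_2\,\ell\cdots M_k\,\ell+(1-\ell^{k+1})\mathbf W^\circ ,
\]
where products denote series connections. This is a feedforward realization of $W$, with local input if $\mathbf W^\circ$ has it. Since $|1-\ell^{k+1}|\le(k+1)|s|/\rho$ on the imaginary axis,
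\[
\|(s+1)^{-1}\mathbf W\|_{\sw}\le\prod_i\|M_i\|_{\fr}+\frac{k+1}{\rho}\|\mathbf W^\circ\|_{\sw}<\delta'
\]
for large $\rho$.

\emph{Step 2: an approximate resolvent.} Choose $\mu>0$ so that $I+\mathsf A(\lambda)/\mu$ has spectral radius less than one on $[\alpha,\beta]$. Put $Y=(\mathsf A(\lambda)+\mu I)/(s+\mu)$, so that $\|Y^m\|_{\fr}\to0$. Define the following elements of $\mathcal P_0$:
\[
\begin{gathered}
S=\sum_{j=1}^{m-1}Y^j,\qquad b=\Big(\frac{(1-\lambda/\beta)\rho'}{s+\rho'}\Big)^l,\qquad R=I+(1-b)S,\\
E=I-(I-Y)R=Y^m+b(I-Y)S .
\end{gathered}
\]
Let $0<\eps<1/2$. Since $\|b\|_{\fr}\le(1-\alpha/\beta)^l$, we can choose $m$ and then $l$ so that $\|E\|_{\fr}<\eps$ for all $\rho'>0$. As $S$ is strictly proper, we can then choose $\rho'$ so that $\|(1-b(\cdot,0))S(\cdot,0)\|_\infty<1$. Thus $R(s,0)$ is invertible on the closed right half-plane. Also $R=(I-Y)^{-1}(I-E)$, so $\|R\|_{\fr}$ is bounded independently of $\eps$. From $(I-Y)^{-1}=R(I-E)^{-1}$ we obtain
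\begin{equation}\label{split}
Q=Q_0+\mathsf C\,R\,(I-E)^{-1}E\,\frac1{s+\mu}\,\mathsf B,\qquad
Q_0=\mathsf D+\frac{\mathsf CR\mathsf B}{s+\mu}.
\end{equation}
Here $Q_0\in\mathcal P_1$, and $Q_0\in\mathcal P_0$ if the input is local.

\emph{Step 3: the realization.} The functions $(s+1)E$ and $(s+1)(R-I)$ belong to $\mathcal P_1$. By Step 1, $E$ and $R-I$ have feedforward realizations ending in a block $(s+1)^{-1}$. The first, $\mathbf E$, has switching gain less than $\eps$. The second has switching gain bounded independently of $\eps$.

The output of $\mathbf E$ is part of its state, so the feedback loop $(I-\mathbf E)^{-1}\mathbf E$ is affine. Its gain is at most $2\eps$. The small-gain estimate also bounds the $L_2$ norm of its free response by a uniform multiple of the initial state. Its coefficients are uniformly bounded, so it is switching stable by Datko's theorem \cite{dat}, whose constants depend only on these two bounds.

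Connect the factors of the second term of \eqref{split} in the order shown. The result is a switching stable affine system, with local input if $\mathsf B$ is constant, and with gain at most $c\eps$ for some $c>0$ independent of $\eps$. In particular, $\|Q-Q_0\|_{\fr}\le c\eps$. Adding a realization of $Q_0$ from Step 1 gives $\mathbf Q'$ with
\[
\|(s+1)^{-1}\mathbf Q'\|_{\sw}<\|(s+1)^{-1}Q\|_{\fr}+3c\eps ,
\]
which is less than $\delta$ for small $\eps$.

At $\lambda=0$, only the feedback loop can have eigenvalues in the closed right half-plane. They are zeros of $\det(I-E(s,0))=\det(I-Y(s,0))\det R(s,0)$, and hence eigenvalues of $\mathsf A(0)$.
\end{proof}

\section{A Complementary Approach to Robustness Recovery}\label{s:main}

We first give a construction common to both information structures. Put
\[
(\kappa(\lambda),\vartheta(\lambda))=\begin{cases}(\lambda,\theta(\lambda))&\text{for relative outputs},\\(1,0)&\text{for absolute outputs}.\end{cases}
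\]
Equations are written for one mode. In the network, $\lambda$ is replaced by $\mathcal L(t)$.

\subsection{The Residual-Driven Protocol}

Choose $F$ so that $A+B_2F$ is Hurwitz. By detectability, there is $X>0$ with $XA+A^TX-2C_2^TC_2<0$. Put $G=X^{-1}C_2^T/\kappa(\alpha)$. Then $X$ is a Lyapunov matrix for $A-\kappa(\lambda)GC_2$ on all of $[\alpha,\beta]$. Following the Youla-type architecture of \cite{zr,czt,ljc}, consider
\begin{equation}\label{comp}
\dot{\hat x}=A\hat x+B_2u+Gf,\qquad f=\kappa(\lambda)(y-C_2\hat x),\qquad u=F\hat x+\mathbf Qf .
\end{equation}
Here $f$ is the residual and $\mathbf Q$ is an affine system, required to have local input in the relative case. Then \eqref{comp} is a protocol \eqref{prot} of the corresponding type. For $w_0=0$ and $e=x-\hat x$,
\begin{equation}\label{casc}
\begin{gathered}
\dot e=(A-\kappa GC_2)e+(B_1-\kappa GD_1)w,\qquad f=\kappa(C_2e+D_1w),\\
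\dot x=(A+B_2F)x-B_2Fe+B_1w+B_2\mathbf Qf .
\end{gathered}
\end{equation}
This cascade is switching stable whenever $\mathbf Q$ is. In disagreement coordinates,
\begin{equation}\label{youla}
z=(\mathbf T_1+T_2\mathbf Q\mathbf T_3)w,\qquad T_2=C_1(sI-A-B_2F)^{-1}B_2,
\end{equation}
where $\mathbf T_1$ and $\mathbf T_3$ are switching stable and independent of $\mathbf Q$.

A \emph{scheduled controller} is a family $K=(A_c,B_c,C_c,D_c)(\lambda)$ that is continuous on $[\alpha,\beta]$ but not necessarily affine. Define its parameter $Q_K:f\mapsto q$ by
\begin{equation}\label{QK}
\dot{\tilde x}=A\tilde x+B_2\tilde u+Gf,\qquad \tilde u=K(C_2\tilde x+f/\kappa),\qquad q=\tilde u-F\tilde x .
\end{equation}
The state matrix of \eqref{QK} is $\mathcal A(\lambda)$. If $K$ is a protocol of the type considered, then \eqref{QK} is an affine system $\mathbf Q_K$. In the relative case the division by $\kappa$ cancels, and $\mathbf Q_K$ has local input.

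If \eqref{QK} is used in \eqref{comp}, then $\hat x-\tilde x$ evolves with the matrix $A+B_2F$. From zero initial states we get $\hat x=\tilde x$ and $u=Ky$. For a protocol $K$ this holds on every switching graph. Consequently, \eqref{comp} is equivalent to $K$ whenever $\mathbf Q$ is equivalent to $\mathbf Q_K$.

The construction has three parts. We realize $K$ as a scheduled controller with a constant certificate, approximate this controller by a protocol, and remove the error by Theorem \ref{th:real}. The first part ends with a change of coordinates of the kind used in \cite{hm,bcmv}.

\begin{lemma}\label{l:const}
Let $K$ be a scheduled controller, and let $P_\lambda$ be a continuous family of certificates of level $\gamma$ for $T_\lambda^{\vartheta(\lambda)}$. Suppose that, for all $\lambda\in[\alpha,\beta]$, a fixed matrix $Z$ solves \eqref{filt} with weight $\vartheta(\lambda)$ and satisfies $Z>P_\lambda^{11}$. Then there is a scheduled controller with the same transfer function whose closed loops $T_\lambda^{\vartheta(\lambda)}$ have a constant certificate of level $\gamma$.
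\end{lemma}

\begin{proof}
By scaling $C_1$, $Z$ and $P_\lambda$, we may assume $\gamma=1$. Add a controller state $x_*$ that does not affect $v$ or $u$, with $\dot x_*=\Xi\,\mathrm{col}(x_*,v,y)$. Take the positive definite storage function
\begin{equation}\label{ext}
\xi^TP_\lambda\xi+(x-x_*)^T(Z-P_\lambda^{11})(x-x_*).
\end{equation}
The certificate inequality has the form of Lemma \ref{l:proj} in $\Xi$, with kernels $\{x_*=x\}$ and $\{x_*=0,\,v=0,\,y=0\}$. On the first kernel it is the inequality for $P_\lambda$. On the second it is \eqref{filt}. Hence a solution $\Xi(\lambda)$ exists, and it can be chosen continuous.

This extension preserves the transfer function and changes the $(1,1)$ block of the certificate to $Z$. It leaves the $(1,1)$ block of the inverse unchanged, because minimizing \eqref{ext} over $x_*$ returns $\xi^TP_\lambda\xi$. The argument also applies when $z$ depends on $u$, since $u=0$ on the second kernel.

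Denote the extended certificate again by $P_\lambda$. Its inverse is a certificate for the transposed closed loop. That loop consists of the transposed controller and the plant
\[
\dot x=A^Tx+C_1^T\omega+C_2^Tu,\qquad y=B_2^Tx,\qquad z=\mathrm{col}\big(B_1^Tx+D_1^Tu,\ \vartheta(\lambda)D_1^Tu\big).
\]
Thus every $(P_\lambda^{-1})^{11}$ solves \eqref{genf} for the data $(A^T,C_1^T,B_1^T,B_2^T,0)$, which do not depend on $\lambda$. Lemma \ref{l:dom} ii) gives a solution $\tilde Z$ with $\tilde Z>(P_\lambda^{-1})^{11}\ge Z^{-1}$ for all $\lambda$. Apply the extension to the transposed loop with $\tilde Z$, and transpose back. The resulting certificates satisfy $P_\lambda^{11}=Z$ and $(P_\lambda^{-1})^{11}=\tilde Z$.

Change the controller coordinates continuously so that the controller block of $P_\lambda$ is $I$. The off-diagonal block $V_\lambda$ then satisfies $V_\lambda V_\lambda^T=\Omega$, where $\Omega=Z-\tilde Z^{-1}>0$. The rows of $\Omega^{-1/2}V_\lambda$ are orthonormal, and on an interval they can be completed continuously to an orthogonal matrix. This orthogonal change of coordinates brings $V_\lambda$ to $[\,\Omega^{1/2}\ \ 0\,]$, so the certificate is constant.
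\end{proof}

In the next lemma, fast protocol states track the products of a signal with powers of $\lambda$. Such products are used as analysis variables in \cite{bli}. Here the multiplier of Lemma \ref{l:mult} becomes the gain that drives them.

\begin{lemma}\label{l:app}
Let $K$ be a scheduled controller whose closed loops $T_\lambda^{\vartheta(\lambda)}$ have a constant certificate $P$ of level $\gamma$. For every $\delta>0$, there is a feedforward system $\mathbf Q_f$ with local input such that
\[
\|\mathbf T_1+T_2\mathbf Q_f\mathbf T_3\|_{\sw}<\gamma ,
\]
and $(s+1)^{-1}(Q_f-Q_K)$ has $H_\infty$ and $H_2$ norms less than $\delta$ for all $\lambda\in[\alpha,\beta]$.
\end{lemma}

\begin{proof}
A uniformly small change of the controller matrices preserves the certificate and changes $Q_K$ little in the frozen norm. By polynomial approximation, we may therefore assume that
\[
\begin{bmatrix}A_c&B_c/\kappa\\C_c&D_c/\kappa\end{bmatrix}(\lambda)=\sum_{j=0}^d\lambda^jM_j .
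\]

\emph{Step 1: a protocol with fast states.} Introduce $\phi=(\eta,\psi_1,\dots,\psi_d)$, put $\psi_0=(v,\eta)$, and define
\begin{equation}\label{fast}
\begin{bmatrix}\dot v\\u\end{bmatrix}=\sum_{j=0}^dM_j\psi_j,\qquad
r=\big(\kappa(\lambda)y-\eta,\ \lambda\psi_0-\psi_1,\ \dots,\ \lambda\psi_{d-1}-\psi_d\big),
\end{equation}
where $y=C_2x+D_1w$. Let $\chi=(\xi,\phi)$ and
\[
\Theta(\chi,w)=2\xi^TP\dot\xi+|z|^2-\gamma^2|w|^2 .
\]
The form $\Theta$ does not depend on $\lambda$, and $r$ is affine in $\lambda$.

We check the hypothesis of Lemma \ref{l:mult}, with $R_1,R_2$ the maps $r$ at $\alpha,\beta$. In the notation \eqref{mix0}, the weighted mean of the two residuals vanishes exactly when
\[
\eta=\kappa(\lambda)\big(C_2x+D_1(w+\vartheta(\lambda)w')\big),\qquad\psi_j=\lambda^j\psi_0 .
\]
In that case \eqref{fast} is the controller $K(\cdot,\lambda)$ applied to \eqref{infl}. By \eqref{mix}, the weighted mean of $\Theta$ is $\Theta(\chi,w)-\gamma^2|w'|^2$. This is negative for $\chi\ne0$, since $P$ is a certificate.

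Hence there are $\Lambda_1,\Lambda_2$ such that $\Theta+2(\xi^T\Lambda_1+\phi^T\Lambda_2)r$ is negative definite on $[\alpha,\beta]$. We may take $\Lambda_2$ invertible. Complete \eqref{fast} by
\[
\eps\dot\phi=\Lambda_2r .
\]
This defines a protocol $K_\eps$ of the required type. The function
\[
V_\eps=\xi^TP\xi+\eps\big(|\phi|^2+2\xi^T\Lambda_1\Lambda_2^{-1}\phi\big)
\]
is positive definite for small $\eps$, and
\begin{equation}\label{diss}
\begin{aligned}
\dot V_\eps+|z|^2-\gamma^2|w|^2
&=\Theta+2(\xi^T\Lambda_1+\phi^T\Lambda_2)r+2\eps\dot\xi^T\Lambda_1\Lambda_2^{-1}\phi\\
&\le-c(|\chi|^2+|w|^2),
\end{aligned}
\end{equation}
with $c>0$ independent of $\lambda$ and of small $\eps$. So the closed loop is switching stable with gain less than $\gamma$. The system $\mathbf Q_{K_\eps}$ has the same state matrix, and it has local input in both cases.

\emph{Step 2: comparison for fixed $\lambda$.} The equations of $Q_{K_\eps}$ are those of this closed loop with $w=0$, with $Gf$ added to $\dot x$ and $f$ added to the first block of $r$. Thus $\dot V_\eps\le-c|\chi|^2+c'|\chi||f|$, with $c'$ independent of $\eps$ and $\lambda$. The gain from $f$ to $\chi$, and hence $\|Q_{K_\eps}\|_{\fr}$, is therefore bounded uniformly in $\eps$.

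Now solve the definition of $r$ for $\phi$. The equations for $(\tilde x,v,q)$ become those of $Q_K$ with an additional input $r$, which enters through fixed polynomial matrices. Since $r=\eps s\Lambda_2^{-1}\phi$, we obtain on the imaginary axis
\[
\|Q_{K_\eps}(s,\lambda)-Q_K(s,\lambda)\|\le c''\min(1,\eps|s|).
\]
After division by $s+1$, this difference tends to zero in both norms, uniformly in $\lambda$. Fix a sufficiently small $\eps$.

\emph{Step 3: truncation.} Let $\mathsf A(\lambda)$ and $\mathsf B$ be the state and input matrices of $\mathbf Q_{K_\eps}$, in coordinates where $V_\eps=|\chi|^2$. By \eqref{diss}, $\|I+\mathsf A/\mu\|_{\fr}<1$ for large $\mu$. Hence the state is given by
\[
\chi=\sum_{j\ge0}\big[(s+\mu)^{-1}(\mathsf A(\Delta)+\mu I)\big]^j(s+\mu)^{-1}\mathsf Bf ,
\]
and the series converges in switching gain. Its partial sums, followed by the output matrix, are feedforward systems with local input. By \eqref{youla}, a sufficiently long one is the required $\mathbf Q_f$.
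\end{proof}

\begin{proposition}\label{p:rec}
Let $K$ be a protocol of either type. Suppose that there is a matrix $Z$ such that, for every $\lambda\in[\alpha,\beta]$, $Z$ solves \eqref{filt} with weight $\vartheta(\lambda)$, and $T_\lambda^{\vartheta(\lambda)}$ has a certificate $P_\lambda$ of level $\gamma$ with $P_\lambda^{11}<Z$. Then some protocol \eqref{comp} of the same type is equivalent to $K$, achieves robust consensus with level $\gamma$, and adds no unstable average mode.
\end{proposition}

\begin{proof}
Choose $P_\lambda$ continuous. By compactness, the hypotheses still hold for some $\gamma_1<\gamma$. Apply Lemmas \ref{l:const} and \ref{l:app} at level $\gamma_1$. For any $\delta>0$, they give $\mathbf Q_f$ with closed-loop gain less than $\gamma_1$ and $\|(s+1)^{-1}(Q_K-Q_f)\|_{\fr}<\delta$.

The system $\mathbf Q_K-\mathbf Q_f$ is affine and frozen stable, and it has local input in the relative case. Let $\mathbf Q'$ be the equivalent system given by Theorem \ref{th:real}, and put $\mathbf Q=\mathbf Q_f+\mathbf Q'$. Then $\mathbf Q$ is switching stable and equivalent to $\mathbf Q_K$, so \eqref{comp} is equivalent to $K$. By \eqref{youla}, the closed-loop gain is at most
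\[
\gamma_1+\delta\,\|(s+1)T_2\|_\infty\|\mathbf T_3\|_{\sw},
\]
which is less than $\gamma$ for small $\delta$.

By \eqref{casc}, the closed-loop eigenvalues at $\lambda=0$ are those of $A-\kappa(0)GC_2$, of $\mathbf Q$, and of $A+B_2F$. The first matrix is Hurwitz in the absolute case. In the relative case it is $A$, whose eigenvalues are eigenvalues of the original $\mathcal A(0)$. Theorem \ref{th:real} accounts for the eigenvalues of $\mathbf Q$.
\end{proof}

\subsection{Relative Output Feedback Case}

For relative outputs, the condition of Proposition \ref{p:rec} is also necessary.

\begin{theorem}\label{th:rel}
Let $K$ be a nominally stable relative-output protocol, and let $\gamma>0$. Some equivalent relative-output protocol achieves robust consensus with level $\gamma$ if and only if there are matrices $Z$ and $P_\lambda$, $\lambda\in[\alpha,\beta]$, such that
\begin{itemize}
\item[i)] $P_\lambda$ is a certificate of level $\gamma$ for $T_\lambda^{\theta(\lambda)}$, for every $\lambda$;
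\item[ii)] $Z$ solves \eqref{filt} with weight $\bar\theta$;
\item[iii)] $P_\lambda^{11}<Z$ for every $\lambda$.
\end{itemize}
In that case the protocol can be chosen of the form \eqref{comp}, adding no unstable average mode.
\end{theorem}

\begin{proof}
Sufficiency follows from Proposition \ref{p:rec}, since $\theta(\lambda)\le\bar\theta$.

For necessity, let $K'$ be an equivalent relative-output protocol that achieves robust consensus with level $\gamma$. Switch between the complete graphs with nonzero eigenvalue $\alpha$ and $\beta$, and restrict all signals to one direction in $\mathbf 1^\perp$. This gives a single mode with $\lambda(t)\in\{\alpha,\beta\}$. Add $\eps d_1$ to $\dot x$ and $\eps d_2$ to $y$. By uniform exponential stability, the gain from $(w,d)$ to $(z,\eps x)$ is at most $\gamma-\eps$ for some small $\eps>0$.

Let $\lambda(t)\in[\alpha,\beta]$, $w$, $w'$ and $d$ be piecewise constant on $[0,T]$. On each piece with $\alpha<\lambda<\beta$, solve \eqref{mix0} for $p$, $w_\alpha$ and $w_\beta$. Alternate periodically between $(\alpha,w_\alpha)$ and $(\beta,w_\beta)$, with time fractions $p$ and $1-p$, leaving $d$ unchanged. On a piece where $\lambda$ is an endpoint, use $(\lambda,w)$ itself. As the period tends to zero, the state converges uniformly to that of the averaged equation.

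The protocol receives $y$ only through $\lambda y$. Hence, by \eqref{mix}, the averaged equation is the closed loop of $K'(\cdot,\lambda)$ with the agent \eqref{infl}, with weight $\theta(\lambda)$ and the added terms $\eps d_1$, $\eps d_2$. The input energy is at most $\int(|w|^2+|w'|^2+|d|^2)dt$. Therefore every trajectory of the averaged loop that starts at zero satisfies
\begin{equation}\label{avg}
\int_0^T\sigma_\eps\,dt\ge0,
\end{equation}
where $\sigma_\eps$ is given by \eqref{cost} with $\omega=(w,w')$ and $C=C_1$. By density, \eqref{avg} holds for all square integrable inputs.

Taking $\lambda$ constant and using equivalence gives $\|T_\lambda^{\theta(\lambda)}\|_\infty<\gamma$. Let $\Pi_\lambda$ be the available storage matrix of this closed loop of $K$.

Now take any $\eps$-silent trajectory for \eqref{filt} with weight $\bar\theta$, ending at a point $x$ at time $t_1$. It is a trajectory of the averaged loop with $\lambda=\lambda_*$, along which the protocol receives zero input and stays at zero. Continue it after $t_1$ with any constant $\lambda$, any $\omega$, and $d=0$. Since the protocol state is zero at $t_1$, the output $z$ from then on is the same for $K'$ as for $K$. By \eqref{avg}, the cost of the silent part is at least $\int_{t_1}^T(|z|^2-\gamma^2|\omega|^2)dt$. Taking the supremum over $\omega$ and $T$ shows that the cost is at least $x^T\Pi_\lambda^{11}x$.

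Lemma \ref{l:dom} i) now gives $Z$ satisfying ii), with $Z>\Pi_\lambda^{11}$ for all $\lambda$. By Lemma \ref{l:brl}, certificates sufficiently close to $\Pi_\lambda$ satisfy i) and iii).
\end{proof}

\begin{remark}
The conditions are linear in $(Z,P_\lambda)$ and involve neither $N$ nor the order of the new protocol. They describe two effects of switching. Condition i) accounts for a sensor error that oscillates in step with the graph and so acquires a nonzero mean. Conditions ii) and iii) account for the use of this effect to move the agents unobserved, after which the disturbance continues at a different eigenvalue. The necessity proof needs only two admissible graphs with a common eigenvector belonging to $\alpha$ and $\beta$, respectively. For $[\alpha,\beta]=[1,4]$, the unweighted star and complete graph on four nodes suffice.
\end{remark}

\begin{corollary}\label{c:bd}
Every nominally stable relative-output protocol satisfies
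\begin{equation}\label{bds}
\max_{\lambda\in[\alpha,\beta]}\|T_\lambda^{\theta(\lambda)}\|_\infty\le\gamma_{\rm rel}(K)\le\max_{\lambda\in[\alpha,\beta]}\|T_\lambda^{\bar\theta}\|_\infty<\infty .
\end{equation}
If $D_1=0$, then $\gamma_{\rm rel}(K)=\gamma_{\rm fix}(K)$. If $B_1D_1^T=0$, then
\begin{equation}\label{kant}
\gamma_{\rm rel}(K)\le\frac{\alpha+\beta}{2\sqrt{\alpha\beta}}\,\gamma_{\rm fix}(K).
\end{equation}
\end{corollary}

\begin{proof}
The lower bound follows from condition i). If $\gamma$ exceeds the upper bound, choose continuous certificates $P_\lambda$ for $T_\lambda^{\bar\theta}$. They satisfy i), and each $P_\lambda^{11}$ solves \eqref{filt} with weight $\bar\theta$. Lemma \ref{l:dom} ii) gives $Z$ satisfying ii) and iii).

The transfer function of $T_\lambda^\vartheta$ has the form $[\,T_xB_1+T_yD_1\ \ \ \vartheta T_yD_1\,]$, with $T_x,T_y$ independent of $\vartheta$. For $D_1=0$ it does not depend on $\vartheta$. For $B_1D_1^T=0$, its product with its adjoint is $T_xB_1B_1^TT_x^*+(1+\vartheta^2)T_yD_1D_1^TT_y^*$. Hence $\|T_\lambda^{\bar\theta}\|_\infty^2\le(1+\bar\theta^2)\|T_\lambda^0\|_\infty^2$, and $1+\bar\theta^2=(\alpha+\beta)^2/(4\alpha\beta)$.
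\end{proof}

We next leave the nominal protocol free and ask which pairs of $H_2$ and $H_\infty$ levels are achievable. This is the design problem of \cite{ljc}, posed over the whole class of graphs and with the $H_\infty$ bound required under switching.

\begin{theorem}\label{th:mixed}
Let $\gamma_2,\gamma_\infty>0$. The following statements are equivalent:
\begin{itemize}
\item[i)] Some relative-output protocol achieves robust consensus with level $\gamma_\infty$ and satisfies $\|T_{w_0z}\|_2^2<(N-1)\gamma_2^2$ on every fixed admissible graph, where $T_{w_0z}$ is the network transfer function from $w_0$ to $z$.
\item[ii)] Some finite-dimensional linear time-invariant controller internally stabilizes the single agent
\[
\dot x=Ax+B_0w_0+B_1w+B_2u,\quad y=C_2x+D_0w_0+D_1(w+\bar\theta w'),\quad z=C_1x,
\]
with $H_2$ norm less than $\gamma_2$ from $w_0$ to $z$, and $H_\infty$ norm less than $\gamma_\infty$ from $(w,w')$ to $z$.
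\end{itemize}
\end{theorem}

\begin{proof}
On a fixed graph, $\|T_{w_0z}\|_2^2$ is the sum of the squared $H_2$ norms of the modes $\lambda_2,\dots,\lambda_N$.

Let $K$ satisfy i). It is nominally stable, and we claim that $K(\cdot,\lambda_*)$ satisfies ii). The $H_2$ bound follows from the complete graph with nonzero eigenvalue $\lambda_*$. The $H_\infty$ bound is condition i) of Theorem \ref{th:rel} at $\lambda_*$.

Conversely, regard the controller in ii) as a constant scheduled controller $K$. A certificate for the weight $\bar\theta$ is a certificate for every $\theta(\lambda)$. By Lemma \ref{l:app}, the protocol \eqref{comp} with $\mathbf Q=\mathbf Q_f$ achieves robust consensus with level $\gamma_\infty$. Formula \eqref{youla} also holds for $w_0$, with $B_0,D_0$ in place of $B_1,D_1$. Thus each modal $H_2$ norm differs from that of the single agent by at most a constant multiple of $\|(s+1)^{-1}(Q_f-Q_K)\|_2<\delta$. For small $\delta$, all modal norms are less than $\gamma_2$.
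\end{proof}

\begin{remark}
The network enters statement ii) only through the ratio $\beta/\alpha$. The single-agent trade-off between $H_2$ and $H_\infty$ performance remains, and the disturbance $w'$ accounts for the entire additional cost of the network. In particular, the infimal robust level over all relative-output protocols is the optimal value of an ordinary $H_\infty$ problem with the state dimension of one agent.
\end{remark}

\subsection{Absolute Output Feedback Case}

An agent that measures its own output can filter it before it meets the switching graph. The loss then disappears.

\begin{theorem}\label{th:abs}
Let $K$ be any nominally stable protocol, and let $\gamma>\gamma_{\rm fix}(K)$. Then some protocol \eqref{comp} with absolute outputs is equivalent to $K$, achieves robust consensus with level $\gamma$, and adds no unstable average mode. Consequently, $\gamma_{\rm abs}(K)=\gamma_{\rm fix}(K)$.
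\end{theorem}

\begin{proof}
Choose continuous certificates $P_\lambda$ of level $\gamma$ for $T_\lambda^0$. Their blocks $P_\lambda^{11}$ form a compact set of solutions of \eqref{filt} with weight $0$. Lemma \ref{l:dom} ii) gives a solution $Z$ that strictly dominates all of them. Apply Proposition \ref{p:rec}.
\end{proof}

\begin{remark}
Since the second step preserves $K(s,\lambda)$, it preserves every closed-loop transfer function from the noise and disturbances to $x$, $u$ and $z$ on every fixed graph. The first step can therefore use any frequency-domain criterion, with no common Lyapunov function. We make no claim about the $H_2$ cost while the graph is switching.
\end{remark}

\section{Examples}\label{s:ex}

\begin{example}[Recovery from instability]
Let $[\alpha,\beta]=[1,4]$, and consider $\ddot p_i=u_i+w_i$ with exact measurements of relative position and velocity. Take
\[
u_i=-\sum_ja_{ij}\big[(p_i-p_j)+c(\dot p_i-\dot p_j)\big],\qquad c>0 .
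\]
This protocol is nominally stable. Now alternate between the complete graph on four nodes for time $\pi/4$ and the star for time $\pi/2$. Along a common eigenvector, $\lambda$ alternates between $4$ and $1$. For $c=0$, the state $(p,\dot p)$ moves from $(1,0)$ to $(0,-2)$ and then to $(-2,0)$. The monodromy matrix has the eigenvalue $-2$, so the network is unstable for small $c>0$ as well. Since $D_1=0$, Corollary \ref{c:bd} gives a relative-output protocol that acts exactly as this static law on every fixed graph and achieves robust consensus with any prescribed level above $\gamma_{\rm fix}$.
\end{example}

\begin{example}[The factor in \eqref{kant} is attained]
Let $\dot x_i=u_i$, $y_i=x_i+w_i$ and $C_1=1$. The protocol $u_i=-\sum_ja_{ij}(y_i-y_j)$ has modal transfer function $-\lambda/(s+\lambda)$, so $\gamma_{\rm fix}=1$. Condition ii) of Theorem \ref{th:rel} requires $x^2<\gamma^2(w^2+w'^2)$ for all nonzero solutions of $x+w+\bar\theta w'=0$, that is, $\gamma^2>1+\bar\theta^2$. Together with \eqref{kant} and Theorem \ref{th:abs}, this gives
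\[
\gamma_{\rm abs}=1,\qquad\gamma_{\rm rel}=\frac{\alpha+\beta}{2\sqrt{\alpha\beta}} .
\]
Condition ii) does not involve the protocol, so no relative-output protocol \eqref{prot} does better for these agents. The gap between the two information structures is unbounded as $\beta/\alpha\to\infty$.
\end{example}

\begin{example}[The coupling condition is needed]
Let $[\alpha,\beta]=[1,4]$, so that $\bar\theta=3/4$. Take $\dot x_i=w_i^{(1)}+u_i$, $y_i=x_i+w_i^{(2)}$, $C_1=1$, and
\[
\tau\dot v_i=-v_i+\sum_ja_{ij}(y_i-y_j),\qquad u_i=-\sum_ja_{ij}(v_i-v_j).
\]
Then $K=-\lambda^2/(\tau s+1)$. For $0<\tau\le1/64$, the gain of $T_\lambda^\vartheta$ peaks at zero frequency, and $\|T_\lambda^\vartheta\|_\infty^2=\lambda^{-4}+1+\vartheta^2$. For $\vartheta=\theta(\lambda)$ and $t=1/\lambda$, this equals $t^4-4t^2+5t$, which increases to $2$ on $[1/4,1]$. Thus condition i) of Theorem \ref{th:rel} is feasible whenever $\gamma^2>2$.

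Fix $2<\gamma^2<25/12$. Condition ii) is equivalent to $Z^2<\gamma^2(16\gamma^2/25-1)$. It is feasible, and it forces $Z<5/6$. At $\lambda=1$, as $\tau\to0$, the response from $(x,v)=(1,0)$ to any fixed input converges on bounded intervals to that of $\dot x=-x+w^{(1)}-w^{(2)}$. The available storage of this limit system at $x=1$ is
\[
\big(1+\sqrt{1-2/\gamma^2}\big)^{-1}>5/6 .
\]
Hence, for small $\tau$, every certificate has $P_1^{11}>5/6$, and condition iii) fails. The lower bound in \eqref{bds} can therefore be strict.
\end{example}

\section{Conclusions}\label{s:con}

We have determined the robustness to switching undirected graphs that a linear complementary loop can recover while leaving all fixed-graph transfer functions unchanged. For nominally stable protocols and a known spectral interval, absolute outputs allow recovery arbitrarily close to the fixed-graph $H_\infty$ level. For relative outputs, the limit is given by Theorem \ref{th:rel}, and the joint $H_2$ and $H_\infty$ design reduces exactly to a single-agent problem.

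The constructions use additional states and fast filters. The least order and bandwidth needed for a given level are not determined here. Directed graphs and nonlinear protocols are also outside the scope of these results.

\begin{thebibliography}{99}
\bibitem{ldc} Z. Li, Z. Duan, and G. Chen, ``On $H_\infty$ and $H_2$ performance regions of multi-agent systems,'' \emph{Automatica}, vol. 47, 2011.
\bibitem{jtc} J. Jiao, H. L. Trentelman, and M. K. Camlibel, ``A suboptimality approach to distributed $H_2$ control by dynamic output feedback,'' \emph{Automatica}, vol. 121, 2020.
\bibitem{mv} P. Massioni and M. Verhaegen, ``Distributed control for identical dynamically coupled systems: A decomposition approach,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
\bibitem{ttm} H. L. Trentelman, K. Takaba, and N. Monshizadeh, ``Robust synchronization of uncertain linear multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
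\bibitem{sk} I. Saboori and K. Khorasani, ``$H_\infty$ consensus achievement of multi-agent systems with directed and switching topology networks,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{ehw} A. Eichler, C. Hoffmann, and H. Werner, ``Robust control of decomposable LPV systems,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{svl} A. Sundararajan, B. Van Scoy, and L. Lessard, ``Analysis and design of first-order distributed optimization algorithms over time-varying graphs,'' arXiv:1907.05448, 2019.
\bibitem{dv} D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, and A. Gasnikov, ``Accelerated consensus and decentralized optimization over slowly varying networks,'' arXiv:2609.33824, 2026.
\bibitem{ljc} Z. Li, J. Jiao, and X. Chen, ``Distributed optimal control with recovered robustness for uncertain network systems: A complementary design approach,'' arXiv:2204.07041, 2022.
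\bibitem{zr} K. Zhou and Z. Ren, ``A new controller architecture for high performance, robust, and fault-tolerant control,'' \emph{IEEE Trans. Autom. Control}, vol. 46, 2001.
\bibitem{czt} X. Chen, K. Zhou, and Y. Tan, ``Revisit of LQG control: A new paradigm with recovered robustness,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{hm} J. P. Hespanha and A. S. Morse, ``Switching between stabilizing controllers,'' \emph{Automatica}, vol. 38, 2002.
\bibitem{bcmv} F. Blanchini, D. Casagrande, S. Miani, and U. Viaro, ``Stable LPV realization of parametric transfer functions and its application to gain-scheduling control design,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{sr} D. J. Stilwell and W. J. Rugh, ``Stability preserving interpolation methods for the synthesis of gain scheduled controllers,'' \emph{Automatica}, vol. 36, 2000.
\bibitem{bs} F. D. Bianchi and R. S. S\'anchez Pe\~na, ``Interpolation for gain-scheduled control with guarantees,'' \emph{Automatica}, vol. 47, 2011.
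\bibitem{ptm} M. Petreczky, R. T\'oth, and G. Merc\`ere, ``Realization theory for LPV state-space representations with affine dependence,'' arXiv:1601.02777, 2016.
\bibitem{zd} K. Zhou and J. C. Doyle, \emph{Essentials of Robust Control}. Prentice Hall, 1998.
\bibitem{wil} J. C. Willems, ``Dissipative dynamical systems, Parts I and II,'' \emph{Arch. Rational Mech. Anal.}, vol. 45, 1972.
\bibitem{ga} P. Gahinet and P. Apkarian, ``A linear matrix inequality approach to $H_\infty$ control,'' \emph{Int. J. Robust Nonlinear Control}, vol. 4, 1994.
\bibitem{ran} A. Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Syst. Control Lett.}, vol. 28, 1996.
\bibitem{eoh} Y. Ebihara, Y. Onishi, and T. Hagiwara, ``Robust performance analysis of uncertain LTI systems: Dual LMI approach and verifications for exactness,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
\bibitem{bp} D. P. Blecher and V. I. Paulsen, ``Explicit construction of universal operator algebras and applications to polynomial factorization,'' \emph{Proc. Amer. Math. Soc.}, vol. 112, 1991.
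\bibitem{ss} O. M. Shalit and E. Shamovich, ``A spectral radius for matrices over an operator space,'' arXiv:2501.01325, 2025.
\bibitem{dat} R. Datko, ``Uniform asymptotic stability of evolutionary processes in a Banach space,'' \emph{SIAM J. Math. Anal.}, vol. 3, 1972.
\bibitem{bli} P.-A. Bliman, ``A convex approach to robust stability for linear systems with uncertain scalar parameters,'' \emph{SIAM J. Control Optim.}, vol. 42, 2004.
\end{thebibliography}

\end{document}
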